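# Minimal memory of constant-coefficient iterations for common fixed points of Lipschitz quasi-pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parallel Ishikawa-type method of Zhou and Wang solves a strongly monotone variational inequality over the common fixed points of $N$ Lipschitz quasi-pseudocontractions. It stores one vector and evaluates each mapping twice per iteration. We determine how much memory is needed to replace the second evaluations, among all iterations built from affine combinations with constant coefficients.

Let the mappings evaluated only once be the vertices of a graph, whose edges specify which of them may use each other's residuals within an iteration. Fix $L>1$, and require convergence for all $L$-Lipschitz families with a common fixed point and demiclosed residuals. Then the least possible number of stored vectors is one plus the Cvetković inertia bound of the graph. With that many vectors, an explicit hybrid steepest descent method converges strongly. With fewer, every such iteration fails on linear mappings in finite dimensions. In particular, $N$ sequential evaluations and two stored vectors suffice for every $N$. With $d$ stored vectors and $r\ge2$ parallel rounds, the least number of evaluations per iteration is $\max\{N,2N-r(d-1)\}$.

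**MSC:** Primary 47J25; secondary 47J20; 05C50

**Keywords:** variational inequalities; hybrid steepest descent method; quasi-pseudocontractions; minimal lifting; inertia bound

## 1 Introduction and preliminaries

Let $\Omega$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_\Omega$. A mapping $T:\Omega\to\Omega$ that has a fixed point is *quasi-pseudocontractive* if

$$\langle x-Tx,x-p\rangle\ge0\quad\text{for all }x\in\Omega,\ p\in\operatorname{Fix}(T).\tag{1.1}$$

Call a family $T_1,\dots,T_N:\Omega\to\Omega$ *$L$-admissible* if each $T_i$ is $L$-Lipschitz and quasi-pseudocontractive, each $I-T_i$ is demiclosed at zero, and $\mathcal F=\bigcap_i\operatorname{Fix}(T_i)\neq\emptyset$. Given a $\kappa$-Lipschitz and $\eta$-strongly monotone $F:\Omega\to H$, we seek the point $x^*\in\mathcal F$ with

$$\langle Fx^*,p-x^*\rangle\ge0\quad\text{for all }p\in\mathcal F.\tag{1.2}$$

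Yamada [1] treated nonexpansive $T_i$ by the hybrid steepest descent method. Zhou and Wang [2] reached admissible families by inserting an Ishikawa step [3] for each mapping (see also [4]):

$$y_{ni}=(1-\alpha_{ni})x_n+\alpha_{ni}T_ix_n,\qquad x_{n+1}=P_\Omega(I-\lambda_n\mu F)\Big(\beta_{n0}x_n+\sum_{i=1}^N\beta_{ni}T_iy_{ni}\Big).\tag{1.3}$$

This costs $2N$ evaluations. For strict pseudocontractions $N$ evaluations suffice, because the family can be replaced by its average [5]. Here it cannot. If $Z$ is the rotation of the plane by a right angle, then $I-Z$ and $I+Z$ are pseudocontractions whose only common fixed point is $0$, but their average is the identity. Following Popov [6], one can avoid the second evaluations by remembering the last residual of every mapping, which requires $N+1$ stored vectors.

In this paper we ask how much memory is really needed to remove some or all of the second evaluations in (1.3). To pose the question, take $\Omega=H$, let real matrices act on tuples of vectors, and write $\mathbf 1$ for a column of ones.

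**Definition 1.1** A *scheme* with $d$ stored vectors and $m$ evaluations consists of a map $\pi:\{1,\dots,m\}\to\{1,\dots,N\}$ and real matrices $B,C,D,M$, where $D$ is strictly lower triangular, $C\mathbf 1=\mathbf 1$ and $M\mathbf 1=\mathbf 1$. It defines $\Phi:H^d\to H^d$ by

$$y=Cz-Du,\qquad u_l=y_l-T_{\pi(l)}y_l\quad(1\le l\le m),\qquad \Phi(z)=Mz-Bu.\tag{1.4}$$

Starting from $z_1=\mathbf 1x_1$, its *plain* and *steered* iterations are, respectively,

$$z_{n+1}=\Phi(z_n)\qquad\text{and}\qquad z_{n+1}=\Phi(z_n)-\lambda_n\mathbf 1F\big(\Phi(z_n)^1\big).\tag{1.5}$$

The superscript denotes the first component, and the output is $x_n=z_n^1$. In the steered iteration we assume

$$\lambda_n\in(0,1),\qquad\lambda_n\to0,\qquad\sum_n\lambda_n=\infty.\tag{1.6}$$

Thus every point is an affine combination of the stored vectors and of values of the $T_i$ already computed. The coefficients may depend on $N$ and $L$, but not on $n$ or on the iterates. The number $d$ counts the vectors passed from one iteration to the next. With constant $\alpha_{ni},\beta_{ni}$ and $\Omega=H$, method (1.3) is a steered iteration with $d=1$ and $m=2N$.

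**Definition 1.2** Let $\Gamma$ be a simple graph on a vertex set $J\subset\{1,\dots,N\}$. A scheme *fits* $\Gamma$ if each $T_i$ with $i\in J$ is evaluated exactly once, and $D_{ll'}=0$ whenever $\pi(l),\pi(l')\in J$ are nonadjacent. Mappings outside $J$ may be used without restriction.

A *weight matrix* of $\Gamma$ is a real symmetric $J\times J$ matrix $W$ with $W_{ij}=0$ unless $ij$ is an edge. The *inertia bound* $\iota(\Gamma)$ is the least number of nonpositive eigenvalues of a weight matrix, counted with multiplicity. We put $\iota(\Gamma)=0$ if $J=\emptyset$.

The inertia bound comes from Cvetković's estimate for the independence number [7]. We prove that, for $L>1$, the least memory of a convergent scheme fitting $\Gamma$ is exactly $1+\iota(\Gamma)$.

The closest earlier results concern minimal lifting for the inclusion $0\in\sum_iA_ix$. Ryu [8] introduced that question. Malitsky and Tam [9] showed that one resolvent per operator requires $N-1$ stored vectors, and Morin, Banert and Giselsson [10] included cocoercive forward steps. Bredies, Chenchene and Naldi [11] attained $N-1$ on arbitrary connected graphs. Our model is adapted from this work. Its results do not apply here, since a zero of a sum need not be a common zero. We know of no earlier memory lower bound for common fixed points in such a model, and of no earlier scheme for admissible families with $N$ evaluations and memory independent of $N$.

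Our method is the following. Choose a weight matrix $W$ and a real $k\times J$ matrix $R$ with

$$W+R^{\mathsf T}R\succeq I.\tag{1.7}$$

Put $K_{ij}=2W_{ij}$ for $j<i$ and $K_{ij}=0$ otherwise. Let $A_i=I-T_iP_\Omega$ and $\ell=1+L$, and fix

$$\Lambda\ge\max\{1,\|R\|^2,\|K\|\},\qquad0<\gamma\le\frac1{4\ell\Lambda},\qquad0<\beta\le\frac\gamma{2N}.\tag{1.8}$$

From $x_1\in\Omega$ and $\xi_1=0\in H^k$, compute $y_{ni}$ and $u_{ni}$ in increasing order of $i$, and then update:

$$\begin{cases}
y_{ni}=x_n-\gamma\big((R^{\mathsf T}\xi_n)_i+\sum_{j\in J}K_{ij}u_{nj}\big),&i\in J,\\
y_{ni}=x_n-\gamma A_ix_n,&i\notin J,\\
u_{ni}=A_iy_{ni},\qquad \xi_{n+1}=R(u_{ni})_{i\in J},\\
v_n=P_\Omega\big(x_n-\beta\sum_{i=1}^Nu_{ni}\big),\qquad x_{n+1}=P_\Omega(v_n-\lambda_nFv_n).
\end{cases}\tag{1.9}$$

When $\Omega=H$, this is the steered iteration of a scheme fitting $\Gamma$. Its $k+1$ stored vectors are $x_n,x_n+\xi_n^1,\dots,x_n+\xi_n^k$.

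The reuse of old residuals is Popov's idea. The quadratic forms in our proofs are of the kind used for algebraic stability of Runge–Kutta methods [12, 13]. Some steps in (1.9) may have negative length, a device used for min-max problems in [14]. The last part of the proof of Theorem 2.1 is a standard hybrid steepest descent argument.

We need four lemmas.

**Lemma 1.1** [15] *The fixed point set of a Lipschitz quasi-pseudocontraction $T:\Omega\to\Omega$ is closed and convex.*

In particular, (1.2) has exactly one solution.

**Lemma 1.2** [16] *Suppose $s_n\ge0$ and $s_{n+1}\le(1-t_n)s_n+t_n\sigma_n$ for large $n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup\sigma_n\le0$. Then $s_n\to0$.*

**Lemma 1.3** *For an $L$-admissible family, $A_i$ is $\ell$-Lipschitz, and $\langle A_iy,y-p\rangle\ge0$ for all $y\in H$ and $p\in\mathcal F$.*

*Proof* The Lipschitz bound is clear. With $q=P_\Omega y$,

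$$\langle A_iy,y-p\rangle=\|y-q\|^2+\langle y-q,q-p\rangle+\langle y-q,q-T_iq\rangle+\langle q-T_iq,q-p\rangle.$$

The two middle terms are nonnegative because $p,T_iq\in\Omega$. The last is nonnegative by (1.1). □

The next facts are elementary and known. Write $\alpha(\Gamma)$ for the independence number and $\bar\chi(\Gamma)$ for the least number of cliques partitioning $J$.

**Lemma 1.4** *The least $k$ for which* (1.7) *can hold is $\iota(\Gamma)$. Moreover, $\alpha(\Gamma)\le\iota(\Gamma)\le\bar\chi(\Gamma)$.*

*Proof* Under (1.7), $W$ is positive definite on $\ker R$, so it has at most $k$ nonpositive eigenvalues. Conversely, scale an optimal $W$ so that its positive eigenvalues are at least $1$. Take orthonormal eigenvectors for its eigenvalues $\omega\le0$, multiply each by $\sqrt{1-\omega}$, and use them as the rows of $R$.

The form of $W$ vanishes on vectors supported in an independent set, which gives $\alpha\le\iota$. If the rows of $R$ are the indicators of a partition into cliques, then $W=I-R^{\mathsf T}R$ is a weight matrix satisfying (1.7). Hence $\iota\le\bar\chi$. □

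## 2 Main results

**Theorem 2.1** *Let $T_1,\dots,T_N$ be $L$-admissible on $\Omega$, and let $F:\Omega\to H$ be $\kappa$-Lipschitz and $\eta$-strongly monotone. Assume* (1.7) *and* (1.8)*, and let $\{x_n\}$ be given by* (1.9)*.*

(i) *If $\lambda_n\equiv0$, then $\{x_n\}$ converges weakly to a point of $\mathcal F$, and*

$$\sum_{n=1}^\infty\sum_{i=1}^N\|x_n-T_ix_n\|^2\le\frac{36}{\beta\gamma}\operatorname{dist}(x_1,\mathcal F)^2.\tag{2.1}$$

(ii) *If* (1.6) *holds, then $\{x_n\}$ converges strongly to the solution $x^*$ of* (1.2)*.*

*Proof* Let $\bar u_n=(u_{ni})_{i\in J}$, $\bar y_n=(y_{ni})_{i\in J}$ and $\bar u_0=0$. Then

$$\bar y_n=\mathbf 1x_n-\gamma(R^{\mathsf T}R\bar u_{n-1}+K\bar u_n),\qquad n\ge1.\tag{2.2}$$

Define

$$U_n^2=\sum_{i=1}^N\|u_{ni}\|^2,\qquad \delta_n=\Lambda\|\bar u_n-\bar u_{n-1}\|,$$

$$E_n=5\beta\gamma\delta_n^2,\qquad G_n=\beta\gamma\big(\tfrac1{12}U_n^2+\tfrac13\delta_n^2\big).$$

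Fix $p\in\mathcal F$. We first derive a descent inequality.

Since $K+K^{\mathsf T}=2W$, relations (2.2), (1.7) and (1.8) give

$$\begin{aligned}\sum_{i\in J}\langle u_{ni},x_n-y_{ni}\rangle&=\gamma\langle\bar u_n,(W+R^{\mathsf T}R)\bar u_n\rangle-\gamma\langle\bar u_n,R^{\mathsf T}R(\bar u_n-\bar u_{n-1})\rangle\\&\ge\gamma\big(\|\bar u_n\|^2-\|\bar u_n\|\delta_n\big).\end{aligned}$$

For $i\notin J$ we have $\|u_{ni}-A_ix_n\|\le\frac14\|A_ix_n\|$, and therefore

$$\|A_ix_n\|\le\tfrac43\|u_{ni}\|,\qquad\langle u_{ni},x_n-y_{ni}\rangle=\gamma\langle u_{ni},A_ix_n\rangle\ge\tfrac23\gamma\|u_{ni}\|^2.\tag{2.3}$$

Adding these estimates and using Lemma 1.3, we obtain $\sum_i\langle u_{ni},x_n-p\rangle\ge\gamma(\frac23U_n^2-U_n\delta_n)$. As $\beta N\le\gamma/2$ and $2U_n\delta_n\le\frac13U_n^2+3\delta_n^2$, it follows that

$$\begin{aligned}\|v_n-p\|^2&\le\|x_n-p\|^2-2\beta\gamma\big(\tfrac23U_n^2-U_n\delta_n\big)+\beta^2NU_n^2\\&\le\|x_n-p\|^2-\beta\gamma\big(\tfrac12U_n^2-3\delta_n^2\big).\end{aligned}\tag{2.4}$$

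Next we bound $\delta_{n+1}$. Because $x_n,v_n\in\Omega$,

$$\|v_n-x_n\|\le\beta\sqrt N\,U_n,\qquad\|x_{n+1}-v_n\|\le\lambda_n\|Fv_n\|.\tag{2.5}$$

By (2.2),

$$\delta_{n+1}\le\Lambda\ell\|\bar y_{n+1}-\bar y_n\|\le\frac1{4\gamma}\big(\sqrt N\|x_{n+1}-x_n\|+\gamma\delta_n+\gamma\delta_{n+1}\big).$$

Thus $3\delta_{n+1}\le\delta_n+\frac12U_n+\gamma^{-1}\sqrt N\lambda_n\|Fv_n\|$. Squaring gives

$$E_{n+1}\le\beta\gamma\big(\tfrac53\delta_n^2+\tfrac5{12}U_n^2\big)+\lambda_n^2\|Fv_n\|^2.$$

Together with (2.4), this is the descent inequality

$$\|v_n-p\|^2+E_{n+1}\le\|x_n-p\|^2+E_n-G_n+\lambda_n^2\|Fv_n\|^2.\tag{2.6}$$

The quantity $G_n$ controls the residuals at $x_n$. Indeed, (2.2) gives

$$\|(A_ix_n)_{i\in J}\|\le\|\bar u_n\|+\tfrac14(\|\bar u_{n-1}\|+\|\bar u_n\|)\le\tfrac32\|\bar u_n\|+\tfrac14\delta_n.$$

Combining this with (2.3), we get $\sum_i\|A_ix_n\|^2\le(\frac32U_n+\frac14\delta_n)^2$. By the Cauchy–Schwarz inequality, (2.5) and the definitions,

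$$\beta\gamma\sum_i\|x_n-T_ix_n\|^2\le28G_n,\qquad\|v_n-x_n\|^2\le6G_n,\qquad E_n\le15G_n.\tag{2.7}$$

(i) Here $x_{n+1}=v_n$. From (2.2), $\|\bar u_1\|\le\ell\sqrt N\|x_1-p\|+\frac14\|\bar u_1\|$. Hence $\delta_1\le\sqrt N\|x_1-p\|/(3\gamma)$ and $E_1\le\frac5{18}\|x_1-p\|^2$. Summing (2.6) yields $\sum_nG_n\le\frac{23}{18}\|x_1-p\|^2$, and (2.1) follows from (2.7).

Moreover, $\|x_n-p\|^2+E_n$ is nonincreasing and $E_n\to0$. So $\|x_n-p\|$ converges for every $p\in\mathcal F$. By demiclosedness, all weak cluster points of $\{x_n\}$ lie in $\mathcal F$. Opial's lemma gives weak convergence.

(ii) Put $c=\|Fx^*\|$ and $s_n=\|x_n-x^*\|^2+E_n$. We have

$$\|x_{n+1}-x^*\|^2\le\|v_n-x^*\|^2-2\lambda_n\langle Fv_n,v_n-x^*\rangle+\lambda_n^2\|Fv_n\|^2$$

and $\|Fv_n\|^2\le2\kappa^2\|v_n-x^*\|^2+2c^2$. Once $4\kappa^2\lambda_n\le\eta$, strong monotonicity and (2.6) give

$$s_{n+1}\le s_n-G_n-\eta\lambda_n\|v_n-x^*\|^2+2\lambda_n\langle Fx^*,x^*-v_n\rangle+4c^2\lambda_n^2.$$

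By (2.7), $s_n\le2\|v_n-x^*\|^2+27G_n$. So, once also $27\eta\lambda_n\le1$,

$$s_{n+1}\le\big(1-\tfrac\eta2\lambda_n\big)s_n+\lambda_n\sigma_n,\qquad\sigma_n:=2\langle Fx^*,x^*-v_n\rangle+4c^2\lambda_n-\frac{G_n}{2\lambda_n}.\tag{2.8}$$

Since $\|v_n-x^*\|\le\sqrt{s_n}+\sqrt{6G_n}$,

$$\sigma_n\le2c\sqrt{s_n}+2c\sqrt{6G_n}+4c^2\lambda_n-\frac{G_n}{2\lambda_n}\le\frac\eta4s_n+\frac{4c^2}\eta+16c^2.\tag{2.9}$$

Substituting this into (2.8) shows that $\{s_n\}$ is bounded.

Suppose that $\sigma_n\ge\varepsilon>0$ along a subsequence. The first inequality in (2.9) forces $G_n\to0$ along it. By (2.7) and demiclosedness, along a further subsequence both $x_n$ and $v_n$ converge weakly to some $\hat x\in\mathcal F$. Then $\varepsilon\le2\langle Fx^*,x^*-\hat x\rangle\le0$, a contradiction. Hence $\limsup\sigma_n\le0$, and Lemma 1.2 gives $s_n\to0$. □

We now show that no scheme can do with less memory. We regard $\mathbb C^q$ as a real Hilbert space under the real part of the Hermitian product, and write $\mathrm i=\sqrt{-1}$.

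**Theorem 2.2** *Let $L>1$, and let a scheme with $d\le\iota(\Gamma)$ stored vectors fit $\Gamma$. Then there are $q\le|J|$, complex-linear $L$-Lipschitz pseudocontractions $T_1,\dots,T_N$ of $\mathbb C^q$, a vector $e\notin\mathcal F$ and a number $t\in\mathbb R$ such that*

$$\Phi(\mathbf 1e)=(1+\mathrm it)\,\mathbf 1e.\tag{2.10}$$

*The plain iteration from $x_1=e$ satisfies $\operatorname{dist}(x_n,\mathcal F)\ge\operatorname{dist}(e,\mathcal F)>0$ for all $n$. For one of the choices $Fx=x$ and $Fx=x-e$, the steered iteration from $e$ fails to converge to a point of $\mathcal F$, whatever the sequence* (1.6)*.*

*Proof* Take $T_i=I$ for $i\notin J$. The corresponding residuals vanish, so we delete those evaluations and index the others by $J$. Let

$$V=\{a\in\mathbb R^J:Ba\in\mathbb R\mathbf 1\}.$$

This subspace has codimension at most $d-1<\iota(\Gamma)\le|J|$. Let $\mathcal X$ be the nonempty compact convex set of positive semidefinite matrices with trace one and range in $V$. Let $\Delta$ be the probability simplex in $\mathbb R^J$.

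For $w\in\Delta$, the matrix

$$W_w=\operatorname{diag}(w)D+D^{\mathsf T}\operatorname{diag}(w)$$

is a weight matrix of $\Gamma$. It is therefore negative semidefinite on a subspace of dimension at least $\iota(\Gamma)$, and that subspace contains a unit vector $a\in V$. For $X=aa^{\mathsf T}\in\mathcal X$,

$$\sum_jw_j(DX)_{jj}=\tfrac12a^{\mathsf T}W_wa\le0.$$

The left side is bilinear in $(w,X)$. By the minimax theorem on $\Delta\times\mathcal X$, a single $X\in\mathcal X$ satisfies

$$(DX)_{jj}\le0\quad\text{for every }j\in J.\tag{2.11}$$

Write $X=\sum_{\nu=1}^qa^\nu(a^\nu)^{\mathsf T}$ with $a^\nu\in V$ and $q\le|J|$. Define vectors in $\mathbb R^q$ by

$$a_j=(a_j^1,\dots,a_j^q),\qquad b_j=\sum_lD_{jl}a_l.$$

Then $\sum_j\|a_j\|^2=1$ and $\langle a_j,b_j\rangle=(DX)_{jj}\le0$. Since each $a^\nu$ lies in $V$, the vector $\sum_jB_{hj}a_j$ is the same for every row $h$ of $B$. Write it as $\theta e$, where $\theta\in\mathbb R$ and $e\in\mathbb R^q$ is a unit vector.

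With $\varepsilon=(L-1)/2$, put

$$u_j=\mathrm i\varepsilon a_j,\qquad y_j=e-\mathrm i\varepsilon b_j\qquad(j\in J).$$

Then $\|u_j\|\le\varepsilon$, $\|y_j\|\ge1$ and $\operatorname{Re}(y_j^*u_j)=-\varepsilon^2\langle a_j,b_j\rangle\ge0$. Decompose $u_j=\zeta_jy_j+g_j$ with $y_j^*g_j=0$, so that $\operatorname{Re}\zeta_j\ge0$. Define

$$A_j=\zeta_jI+\frac{g_jy_j^*-y_jg_j^*}{\|y_j\|^2},\qquad T_j=I-A_j.$$

We have $A_jy_j=u_j$. The second summand of $A_j$ is skew-Hermitian, so $A_j$ is monotone and $T_j$ is pseudocontractive. Also

$$\|A_j\|\le|\zeta_j|+\|g_j\|/\|y_j\|\le2\varepsilon,$$

so $T_j$ is $L$-Lipschitz. The family is $L$-admissible, since it is linear and the dimension is finite.

Apply (1.4) at $z=\mathbf 1e$. As $C\mathbf 1=\mathbf 1$, induction along the order of evaluation shows that the evaluation points are the $y_j$ and the residuals are the $u_j$. As $M\mathbf 1=\mathbf 1$, we get $\Phi(\mathbf 1e)=\mathbf 1(e-\mathrm i\varepsilon\theta e)$. This is (2.10) with $t=-\varepsilon\theta$. If $e$ belonged to $\mathcal F$, the same induction would make all residuals zero, contrary to $\sum_j\|a_j\|^2=1$.

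The map $\Phi$ is complex-linear, so the plain iteration gives $x_n=(1+\mathrm it)^{n-1}e$. Since $\mathcal F$ is a complex subspace, $\operatorname{dist}(x_n,\mathcal F)=|1+\mathrm it|^{n-1}\operatorname{dist}(e,\mathcal F)$.

Finally, consider the steered iteration. If $t\ne0$, take $F=I$. Then $x_{n+1}=(1-\lambda_n)(1+\mathrm it)x_n$, which is unbounded. If $t=0$, take $Fx=x-e$. Then $x_n=e\notin\mathcal F$ for all $n$. □

Call a scheme *$L$-convergent* if its plain iteration converges weakly to a point of $\mathcal F$ for every real Hilbert space $H$, every $L$-admissible family on $H$ and every starting point.

**Theorem 2.3** *Let $L>1$ and $d\ge1$, and let $\Gamma$ be a graph on $J\subset\{1,\dots,N\}$. The following are equivalent.*

(a) *$d\ge1+\iota(\Gamma)$.*

(b) *Some $L$-convergent scheme with $d$ stored vectors fits $\Gamma$.*

(c) *Some scheme with $d$ stored vectors fits $\Gamma$, and its steered iteration converges strongly to the solution of* (1.2) *for every $H$, every $L$-admissible family on $H$, every Lipschitz and strongly monotone $F$, every sequence* (1.6) *and every starting point.*

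*Under* (a)*, the mappings in $J$ may be evaluated in any prescribed order, and each of the others needs only two evaluations.*

*Proof* Theorem 2.2 shows that each of (b) and (c) implies (a). Conversely, number the mappings in the prescribed order and choose $W,R$ with $k=\iota(\Gamma)$ by Lemma 1.4. Theorem 2.1 then gives (b) and (c). Any surplus stored vectors are left unused. □

**Remark 2.1** The restriction $L>1$ is necessary. For $L\le1$ the mappings are nonexpansive, and one stored vector suffices for any $\Gamma$. For $L>1$, the least memory depends neither on $L$ nor on the order of evaluation.

**Corollary 2.1** *Under the assumptions of Theorem 2.1 on $T_i$ and $F$, assume* (1.6) *and let $0<\gamma\le1/(8N\ell)$ and $0<\beta\le\gamma/(2N)$. From $x_1\in\Omega$ and $\xi_1=0\in H$, define*

$$\begin{cases}y_{n1}=x_n-\gamma\xi_n,\qquad y_{n,i+1}=y_{ni}+2\gamma A_iy_{ni}\quad(1\le i<N),\\ \xi_{n+1}=\sum_{i=1}^NA_iy_{ni},\\ x_{n+1}=P_\Omega(I-\lambda_nF)P_\Omega(x_n-\beta\xi_{n+1}).\end{cases}\tag{2.12}$$

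*Then $x_n\to x^*$ strongly. For $L>1$, no $L$-convergent scheme with $N$ evaluations stores fewer than two vectors, and two suffice only if every evaluation uses the residuals of all preceding ones.*

*Proof* Apply Theorem 2.1 to the complete graph, with $R=\mathbf 1^{\mathsf T}$, $W=I-\mathbf 1\mathbf 1^{\mathsf T}$ and $\Lambda=2N$.

An $L$-convergent scheme must evaluate every mapping: otherwise take the omitted one to be $0$ and the others to be $I$. So with $N$ evaluations it evaluates each exactly once. The last assertions follow from Theorem 2.3 and $\iota\ge\alpha$. □

A scheme *has $r$ rounds* if its evaluations can be divided into $r$ ordered groups, possibly empty, so that each uses only residuals from earlier groups. The evaluations within a group can then run in parallel.

**Corollary 2.2** *Let $L>1$. For $r\ge2$, the least number of evaluations of an $L$-convergent scheme with $d$ stored vectors and $r$ rounds is*

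$$\max\{N,\ 2N-r(d-1)\}.$$

*For $r=1$, such a scheme exists if and only if $d\ge N+1$, and then $N$ evaluations suffice.*

*Proof* Let $J$ index the mappings that an $L$-convergent scheme evaluates exactly once, and join two of them if they lie in different rounds. The scheme fits this graph, so $d-1\ge\alpha\ge|J|/r$. Hence $m\ge2N-|J|\ge2N-r(d-1)$, and also $m\ge N$.

Conversely, choose $|J|=\min\{N,r(d-1)\}$ and divide $J$ into at most $d-1$ disjoint cliques of size at most $r$. Use (1.9) with the matrices from Lemma 1.4. The $j$th member of each clique is evaluated in round $j$, and the mappings outside $J$ in rounds 1 and 2. This construction also covers $r=1$ with $d\ge N+1$, since then $J$ contains every index.

It remains to exclude $r=1$ with $d\le N$. In that case $D=0$, so at a state $\mathbf 1x$ every evaluation takes place at $x$. Add together the columns of $B$ belonging to the same mapping. This gives a scheme fitting the edgeless graph on $N$ vertices, with the same action on states $\mathbf 1x$. That graph has $\iota=N$, and the failing orbit in Theorem 2.2 consists of such states. Hence the original scheme fails too. □

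Thus (1.3), with $d=1$, and the parallel Popov method, with $d=N+1$, are the two ends of an exact trade-off.

**Corollary 2.3** *Let $L>1$, and let $\prec$ be a strict partial order on $\{1,\dots,N\}$. Suppose that each mapping is evaluated once, and that $T_i$ may use the residual of $T_j$ exactly when $j\prec i$. The least memory of an $L$-convergent scheme is one plus the size of a largest antichain.*

*Proof* Let $\Gamma$ be the comparability graph. Dilworth's theorem gives $\alpha(\Gamma)=\bar\chi(\Gamma)$. Apply Lemma 1.4 and Theorem 2.3, evaluating along a linear extension of $\prec$. □

**Remark 2.2** An edge of $\Gamma$ permits the direct use of a residual. If residuals may be relayed, dependence becomes transitive and Corollary 2.3 applies. In general the inertia bound cannot be replaced by the independence number [17]. Kwan and Wigderson [18] found, for infinitely many $N$, graphs on $N$ vertices with $\alpha\le4N^{3/4}$ and $\iota\ge N/4$. By Theorem 2.3, these graphs require memory linear in $N$.

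**Remark 2.3** Our optimality statements concern resources per iteration and constant coefficients. A periodic method is covered by counting a whole period as one iteration. Methods with adaptive coefficients are not covered. For cliques of size at most $r$ one may take $\Lambda=2r$, and the largest steps in (1.8) make the constant in (2.1) of order $Nr^2\ell^2$. We do not claim that this dependence is optimal, or that (2.12) needs fewer evaluations than (1.3) to reach a given accuracy.

## 3 Examples

**Example 3.1** On $H=\mathbb C$, let $T_1x=(1-\mathrm i)x$ and $T_2x=(1+\mathrm i)x$. Then $\mathcal F=\{0\}$, although $(T_1+T_2)/2=I$. With $\lambda_n=0$, method (2.12) becomes

$$\xi_{n+1}=2\gamma(x_n-\gamma\xi_n),\qquad x_{n+1}=x_n-\beta\xi_{n+1}.$$

Its characteristic polynomial is

$$\chi(\tau)=\tau^2-(1-2\beta\gamma-2\gamma^2)\tau-2\gamma^2.$$

We have $\chi(0)<0$, $\chi(1)=2\beta\gamma>0$ and $\chi(-1)=2(1-\beta\gamma-2\gamma^2)$. Hence $x_n\to0$ geometrically whenever $\beta\gamma+2\gamma^2<1$.

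The inner step in (2.12) moves *away* from $T_1y_{n1}$. If it is replaced by the usual step $y_{n2}=y_{n1}-2\gamma A_1y_{n1}$, the characteristic polynomial takes the value $-2\beta\gamma$ at $1$. It then has a root greater than $1$ for all $\beta,\gamma>0$.

**Example 3.2** Let $\Gamma$ be the five-cycle, and let $W$ be twice its adjacency matrix. Let the $j$th column of $R$ be

$$\sqrt2\,\big(\cos(4\pi j/5),\ \sin(4\pi j/5)\big)^{\mathsf T}.$$

The distinct eigenvalues of $W+R^{\mathsf T}R$ are $4$, $\sqrt5-1$ and $4-\sqrt5$. So (1.7) holds, and we may take $\Lambda=8$. Method (1.9) stores three vectors, which is optimal because $\alpha(\Gamma)=2$. Running the sweep of (2.12) on each part of a clique partition would store four.

Table 1 lists further values. The lower bounds follow from $\alpha\le\iota$. The upper bounds come from clique partitions, except for odd cycles and the Petersen graph, where one uses the adjacency matrix or its negative.

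**Table 1 Least memory of an $L$-convergent scheme with one evaluation per mapping, $L>1$**

| Graph on the $N$ mappings | Stored vectors |
|---|---|
| No edges | $N+1$ |
| Path | $\lceil N/2\rceil+1$ |
| Cycle | $\lfloor N/2\rfloor+1$ |
| Petersen graph ($N=10$) | $5$ |
| Complete $r$-partite, parts as equal as possible | $\lceil N/r\rceil+1$ |
| Complete | $2$ |

**Example 3.3** Index $N=2^k$ mappings by $\{-1,1\}^k$, and join two distinct indices when they are not orthogonal. Take the normalized indices as the columns of $R$, and put $W=I-R^{\mathsf T}R$. Then (1.9) stores $1+\log_2N$ vectors. When $4$ divides $k$, the Frankl–Rödl theorem [19] bounds every clique by $(2-\varepsilon_0)^k$ for an absolute constant $\varepsilon_0>0$. A construction from a clique partition therefore stores at least a fixed positive power of $N$ vectors.
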